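\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\PB}{\mathcal{P}_B}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Steep Gradient Flow Drifting:\\
Global Convergence at Every Bandwidth via the Choice of Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Flow Drifting moves generated samples with the Wasserstein velocity of an $f$-divergence, evaluated on kernel density estimates (KDEs). This velocity is not the gradient of the smoothed divergence, so gradient flow theory does not show that the samples converge to the data. We prove that convergence can be enforced through the choice of divergence. We work on an arbitrary closed Riemannian manifold, with the resolvent kernel $(1-h^2\Delta)^{-1}$ at an arbitrary fixed bandwidth $h$. Given a bound on the $C^1$ norm of $\log p$, we construct one $f$-divergence, a steep term mixed with $\chi^2$, for which the generated density satisfies $q_t\le(1+Ce^{-ct})\,p$ for all $t\ge1$. The constants do not depend on the initial density, which may be arbitrarily concentrated and may miss modes entirely. For the power divergence of order $\gamma$ we prove an explicit $O(1/\gamma)$ bound on the long-time error. Raising the order slowly gives a single scheme that converges to every $C^1$ target, including targets with disconnected support. Finally, with this kernel every smooth, strictly convex divergence with $f''>0$ converges locally in all dimensions and globally on the circle.
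\end{abstract}

\section{Introduction}

A drifting model trains a one-step generator by displacing its samples along a field that compares kernel averages of real and generated data~\cite{deng}. Cao, Wei and Liu~\cite{cao} placed this method in a family with two design choices, a kernel and an $f$-divergence. Write $\bar p$ and $\bar q$ for the KDEs of the data density $p$ and the generated density $q$. The population dynamics of their method is
\begin{equation}\label{eq:flow}
\partial_tq+\dv(qv)=0,\qquad v=-\nabla f'(u),\qquad u=\bar q/\bar p .
\end{equation}
They proposed a mixture of reverse KL and $\chi^2$ to prevent both blurred and missing modes. Behind this proposal lies a basic question: \emph{can the choice of divergence force $q_t$ to converge to $p$?}

The dissipation theorem of~\cite{cao} does not answer it. That theorem concerns a flow that transports $\bar q$, whereas \eqref{eq:flow} transports $q$, and the two flows differ~\cite{gretton}. For the Gaussian kernel and the KL divergence, \eqref{eq:flow} is not the Wasserstein gradient flow of any $C^2$ energy~\cite{sa}. The strongest nonlinear convergence theorem for drifting that we know of~\cite{sa} is local, and it requires a target close to the uniform or the Gaussian law.

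\paragraph{Key observation.}
Let the KDE be $\bar q=(1-h^2\Delta)^{-1}q$. Along each sample trajectory, the \emph{unsmoothed} ratio $r=q/p$ satisfies
\begin{equation}\label{eq:key}
\frac{d}{dt}\log r=f''(u)\Bigl[\,a\,(u-r)\;-\;b\cdot\nabla u\;-\;N(u)\,|\nabla u|^2\Bigr],
\qquad N=-\frac{f'''}{f''},
\end{equation}
where $a>0$ and $b$ depend only on $p$ and $h$. The first term is negative where $r$ is largest. The second has no sign and need not be small. The third belongs to the divergence: when $N>0$, samples accelerate as they move towards underpopulated regions, which spreads them out. The last two terms together are at most $|b|^2/(4N)$. A large \emph{steepness} $N$ therefore yields a maximum principle at any bandwidth.

This leads to four results.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Global exponential convergence} (Theorem~\ref{thm:main}, the main result). In every dimension and at every bandwidth, one fixed mixed divergence gives $q_t\le(1+Ce^{-ct})p$, uniformly over initial densities and over targets with $\log p$ in a given $C^1$ ball.
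\item \textbf{Precision from steepness} (Theorem~\ref{thm:precision}). For $f''(u)=u^{-\gamma}$ and a positive target, the long-time total variation error is at most $\Lambda_0/\gamma$, with $\Lambda_0$ explicit.
\item \textbf{One scheme for all targets} (Theorem~\ref{thm:schedule}). If $\gamma$ grows slowly and $h$ stays fixed, the flow converges to every $C^1$ density, with no tuning and no connectivity assumption on its support.
\item \textbf{Classical divergences} (Theorem~\ref{thm:classical}). With this kernel, KL, reverse KL and the mixture of~\cite{cao} converge locally for every positive target. They converge globally for nearly uniform targets, and for all positive targets on the circle.
\end{enumerate}

The closest global results are for the Coulomb MMD flow~\cite{bv,chizat}. That flow is a true gradient flow, and the proofs rest on its energy identity. Here the normalization by $\bar p$ removes that identity.

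\section{Related Work}

\paragraph{Drifting models.}
Drifting was introduced in~\cite{deng}; with a Gaussian kernel its field is the score-difference flow of~\cite{weber}. The family \eqref{eq:flow}, the idea of mixing divergences, and the manifold setting are taken from~\cite{cao}; see also~\cite{kgd}. Lee and Chun~\cite{lee} prove identifiability for Mat\'ern kernels using an elliptic equation and the divergence of a Wronskian. Our identity \eqref{eq:elliptic} is of the same kind.

\paragraph{Convergence of drifting.}
Turan et al.~\cite{turan} analyze the linearized dynamics and propose shrinking the bandwidth. St\'ephanovitch and Aamari~\cite{sa} show that Gaussian and Laplace drifting at fixed bandwidth have no uniform exponential rate over H\"older classes of targets. They recover a local exponential rate by averaging fields over a continuum of bandwidths. Our kernel also contains all fine scales, but they are averaged before normalization, and our theorem is global. Balasubramanian~\cite{bala} proves time-averaged finite-particle bounds under assumptions on the trajectory.

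\paragraph{Coulomb flows.}
For Newtonian interactions, the density solves an ordinary differential equation along characteristics~\cite{lz,bll}. This classical fact is the model for the first term of \eqref{eq:key}. It is combined with energy dissipation in~\cite{bv,chizat}, and~\cite{chizat} also shows that regions of zero density fill up over time. We handle such regions by a static inequality, Lemma~\ref{lem:vacuum}.

\paragraph{$f$-divergence flows.}
Without smoothing, the $\chi^2$ flow is known to converge at a rate independent of its initialization~\cite{chewi}. The $\chi^2$ part of our mixture plays a similar role. We have not seen $f'''$ used before to restore a maximum principle for a kernel-smoothed flow.

\section{Preliminaries}

\subsection{Notation}

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Examples are spheres and flat tori. Integrals, densities and the norms $\|\cdot\|_s$ refer to the normalized volume. Targets are $C^1$ probability densities. For $B>0$, let $\PB$ be the set of positive targets with $|\log p|\le B$ and $|\nabla\log p|\le B$. An \emph{initial density} is any Lipschitz probability density $q_0\ge0$. We write $\TV(q,p)=\int(q-p)_+$.

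\subsection{Kernel Density Estimation}

\begin{definition}[Resolvent kernel]
Fix $h>0$, and let $H_s$ be the heat kernel of $M$. The operator $K=(1-h^2\Delta)^{-1}$ has the symmetric kernel
\[
k(x,y)=\int_0^\infty e^{-s}H_{h^2s}(x,y)\,ds .
\]
We write $\bar\mu=K\mu$ and $k_*=\inf k$.
\end{definition}

The operator $K$ preserves constants and probability densities, and $0<k_*\le1$. On the circle, $k$ is the periodized Laplace kernel. On $\mathbb S^2$ it has the singularity of the spherical logarithmic kernel of~\cite{cao} with zero offset. It is unbounded for $d\ge2$, so it lies outside the kernel assumptions K1--K4 of~\cite{cao}. Section~\ref{sec:smooth} returns to this point.

\subsection{Gradient Flow Drifting}

\begin{definition}[Admissible divergence]
A smooth function $f:(0,\infty)\to\mathbb R$ is \emph{admissible} if $f''>0$ and $f(1)=f'(1)=0$. We put $D_f(\rho\|\pi)=\int\pi f(\rho/\pi)$ and $W=f''$. The \emph{steepness} of $f$ is $N=-W'/W$.
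\end{definition}

The power divergences $W(u)=u^{-\gamma}$ have $N(u)=\gamma/u$. In the terminology of~\cite{cao}, the orders $\gamma=0,1,2$ are $\chi^2$, forward KL and reverse KL. Their mixture is $W(u)=\alpha u^{-2}+\beta$ with $\alpha,\beta>0$.

A \emph{solution} of \eqref{eq:flow} is a curve of probability densities that is locally Lipschitz in $(t,x)$ and satisfies the equation almost everywhere. For $p>0$ we use throughout
\[
w=u-1,\qquad r=\frac qp,\qquad R=\max_M r,\qquad a=\frac{p}{h^2\bar p},\qquad b=\nabla\log\frac{\bar p^2}{p}.
\]

\section{Method: Steep Gradient Flow Drifting}

The argument has three parts.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Foundation} (Section~\ref{sec:found}): well-posedness and the identity \eqref{eq:key}.
\item \textbf{Engine} (Sections~\ref{sec:prec}--\ref{sec:diss}): a maximum principle far from the target, and a dissipation law near it.
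\item \textbf{Instantiation} (Sections~\ref{sec:main}--\ref{sec:smooth}): convergence theorems for specific divergences.
\end{itemize}

\subsection{Foundation: The Density Ratio along Trajectories}\label{sec:found}

\begin{proposition}[Well-posedness and ratio identity; proof in Appendix~\ref{app:wp}]\label{prop:wp}
Let $p\ge0$ be a target, and let $f$ be admissible, possibly with smooth dependence on time.
\begin{enumerate}[nosep,label=(\roman*)]
\item Each initial density has a unique maximal solution. It can be continued as long as $\|q_t\|_\infty$ stays bounded.
\item For every positive $\pi\in C^1(M)$, along every trajectory $\dot X_t=v_t(X_t)$,
\begin{equation}\label{eq:ratio}
\frac{d}{dt}\,\frac q\pi=\frac q\pi\,W(u)\Bigl[\frac{up-q}{h^2\bar p}-\nabla\log\frac{\bar p^2}{\pi}\cdot\nabla u-N(u)|\nabla u|^2\Bigr].
\end{equation}
\item If $N\ge0$, the solution is global and $\sup_t\|q_t\|_\infty<\infty$. If in addition $f$ is independent of time, then $u_t\le U_*$ for all large $t$, where $U_*$ depends only on $M$, $h$ and an upper bound for $p$.
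\end{enumerate}
\end{proposition}

Taking $\pi=p$ gives \eqref{eq:key}.

\subsection{Steepness Forces Precision}\label{sec:prec}

\begin{theorem}[Precision bound; proof in Appendix~\ref{app:prec}]\label{thm:precision}
Let $p\ge0$ be a target, and let $\eta\ge0$ be such that $p+\eta>0$. Put
\[
\Lambda_\eta=\frac{h^2}{k_*}\Bigl\|\nabla\frac{\bar p}{\sqrt{p+\eta}}\Bigr\|_\infty^2 .
\]
If $uN(u)\ge\gamma>0$ for all $u$, then every solution satisfies
\[
\liminf_{t\to\infty}\,\min_M\frac{p+\eta}{q_t}\ge1-\frac\eta{k_*}-\frac{\Lambda_\eta}\gamma,
\qquad
\limsup_{t\to\infty}\TV(q_t,p)\le\frac{2\eta}{k_*}+\frac{\Lambda_\eta}\gamma .
\]
\end{theorem}

For $p>0$ we may take $\eta=0$, and the error is at most $\Lambda_0/\gamma$. In general $\Lambda_\eta=O(\eta^{-3})$ as $\eta\to0$, so the error is $O(\gamma^{-1/4})$. Cao et al.\ describe the reverse KL weight $\bar p/\bar q$ as forcing precision. The theorem gives this a quantitative meaning: powers of that weight bound the generated density pointwise from above.

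\subsection{Energy Dissipation}\label{sec:diss}

The maximum principle stops at a positive error. To remove that error we use the weighted $\dot H^{-1}$ energy
\[
\En(q)=\frac12\int p\,|\nabla\varphi|^2,\qquad\text{where}\quad-\dv(p\nabla\varphi)=q-p .
\]

\begin{theorem}[Energy dissipation; proof in Appendix~\ref{app:diss}]\label{thm:diss}
Let $m\ge0$ and $A\ge1$. There are $\eps_0\in(0,1]$ and $c>0$, depending only on $M,h,B,m,A$, with the following property. Let $p\in\PB$ and $0<\eps\le\eps_0$. Suppose that on some time interval a solution satisfies, everywhere on $M$,
\begin{equation}\label{eq:hyp}
q\le(1+\eps)p,\qquad A^{-1}\le\frac{W(u)}{(2-w/\eps)^m}\le A .
\end{equation}
Then, for almost every time in that interval,
\[
\frac{d}{dt}\En(q_t)\le-D_f(\bar q_t\|\bar p)-c\,\En(q_t).
\]
\end{theorem}

The KDE-level divergence thus enters as part of the rate at which $\En$ is dissipated.

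\begin{remark}[Why ordinary local stability is not enough]
A steeper divergence brings the flow closer to $p$, but it also shrinks the region where linearization is valid. Theorem~\ref{thm:diss} breaks this circle, because $\eps_0$ is uniform over divergences that vary on the scale $\eps$ itself. It also needs no lower bound on $q$, which the maximum principle does not provide. Both features rest on the next lemma.
\end{remark}

\begin{lemma}[Coercivity with vacuum; proof in Appendix~\ref{app:vacuum}]\label{lem:vacuum}
There are $\eps_1\in(0,1]$ and $c>0$, depending only on $M,h,B$, with the following property. Let $p\in\PB$ and $0<\eps\le\eps_1$, and let $q\le(1+\eps)p$ be a Lipschitz probability density. Then for all $m\ge0$,
\[
\int q\,(2\eps-w)^m|\nabla w|^2\ \ge\ c^{m+1}\int(2\eps-w)^m|\nabla w|^2 .
\]
\end{lemma}

\subsection{Mixed Divergences: Global Exponential Convergence}\label{sec:main}

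The maximum principle asks for large steepness, while Theorem~\ref{thm:diss} allows only polynomial growth of $W$. The following divergence meets both requirements:
\begin{equation}\label{eq:design}
f''(u)=\Bigl(\sqrt{1+z^2}-z\Bigr)^m+\beta,\qquad z=\frac{u-1}{\eps}.
\end{equation}
Its first term has steepness $m/\sqrt{\eps^2+(u-1)^2}$ and takes the place of reverse KL in the mixture of~\cite{cao}. Its second term is $\chi^2$. This term disperses concentrated initial densities in bounded time.

\begin{theorem}[Global exponential convergence; proof in Appendix~\ref{app:main}]\label{thm:main}
Fix $M$, $h>0$ and $B>0$. Choose $m$ large enough, then $\eps>0$ small enough, then $\beta>0$ small enough, and define $f$ by \eqref{eq:design}. There are $C,c>0$ such that, for every $p\in\PB$ and every initial density, the solution of \eqref{eq:flow} is global and
\begin{equation}\label{eq:main}
q_t(x)\le\bigl(1+Ce^{-ct}\bigr)\,p(x)\qquad\text{for all }x\in M,\ t\ge1 .
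\end{equation}
In particular, $\TV(q_t,p)$, $\mathrm{KL}(q_t\|p)$ and all R\'enyi divergences of $q_t$ from $p$ are at most $Ce^{-ct}$ for $t\ge1$. If $q_0>0$, then also $\|\log(q_t/p)\|_\infty\le C'e^{-ct}$, where $C'$ may depend on $q_0$.
\end{theorem}

The dynamics is autonomous, so the exponential rate does not come from a reparametrization of time. The bound excludes both failure modes considered in~\cite{cao}: it gives $|q_t(S)-p(S)|\le Ce^{-ct}$ for every measurable set $S$, whether $S$ is a mode or a gap between modes.

\subsection{One Schedule for All Targets}

The divergence in Theorem~\ref{thm:main} depends on $B$. Annealing the divergence removes this dependence and the positivity of $p$, at the cost of the rate.

\begin{theorem}[Universal convergence; proof in Appendix~\ref{app:prec}]\label{thm:schedule}
Let $f_t''(u)=u^{-\gamma(t)}$ with $\gamma(t)=\sqrt{\log(e+t)}$. For every $M$, every fixed $h>0$, every target $p\ge0$ and every initial density,
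\[
\TV(q_t,p)\le\|(q_t-p)_+\|_\infty\longrightarrow0 .
\]
\end{theorem}

In particular, each component of a disconnected support receives its correct weight, even if $q_0$ is supported in only one of them.

\subsection{Classical Divergences}

\begin{theorem}[Classical divergences; proof in Appendix~\ref{app:classical}]\label{thm:classical}
Let $f$ be any admissible function, and fix $M$ and $h>0$.
\begin{enumerate}[nosep,label=(\roman*)]
\item For every $B$ there is $\eps'>0$ such that \eqref{eq:main} holds whenever $p\in\PB$ and $q_0\le(1+\eps')p$.
\item If $N>0$, there is $B_0>0$ such that $\max q_t/p\to1$ exponentially for every $p\in\mathcal P_{B_0}$ and every initial density. This covers forward KL, reverse KL and the mixture of~\cite{cao}.
\item If $M=\mathbb R/\mathbb Z$, then for every $B$, \eqref{eq:main} holds for all $p\in\PB$ and all initial densities.
\end{enumerate}
In (i) and (iii) the constants depend only on $f,M,h,B$.
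\end{theorem}

\subsection{Smooth Kernels and the Training Pipeline}\label{sec:smooth}

\begin{remark}[Smooth kernels cannot satisfy \eqref{eq:main}]
For a positive $C^2$ kernel and any admissible $f$, the field $v$ has a Lipschitz constant $L$ independent of $q$. A density supported in a ball of radius $\rho$ then stays in a ball of radius $\rho e^{Lt}$. Hence $\sup_{q_0}\TV(q_t,p)=1$ for every $t$.
\end{remark}

Any prescribed accuracy can still be reached within K1--K4. For $\tau>0$, let $k^\tau$ be the kernel of $e^{\tau\Delta}K$. It is smooth and positive. It is also characteristic, since all its eigenvalues are positive.

\begin{corollary}[Smooth kernels and particles; proof in Appendix~\ref{app:smooth}]\label{cor:smooth}
In the setting of Theorem~\ref{thm:main}, fix $p$, $q_0$ and $T\ge1$. The solution $q^\tau$ of \eqref{eq:flow} with kernel $k^\tau$ satisfies $q_T^\tau\le(1+2Ce^{-cT})p$ for all small $\tau$. For each fixed $\tau$, run the same dynamics on $n$ independent samples from $q_0$, using $n$ independent data samples. Then the empirical law at time $T$ converges weakly to $q_T^\tau$ almost surely as $n\to\infty$.
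\end{corollary}

The velocity can be written as $v=uf''(u)\,(\nabla\log\bar p-\nabla\log\bar q)$. To use these fields in the training algorithm of~\cite{cao}, one therefore changes only the kernel and a scalar weight.

\section{Conclusion and Discussion}

With the resolvent kernel, a suitable mixed divergence makes drifting converge globally and exponentially, in every dimension and at every bandwidth. This supports the proposal of~\cite{cao} that the divergence should be designed. The mechanism is a maximum principle governed by $-f'''/f''$, followed by the decay of a weighted $\dot H^{-1}$ norm.

\paragraph{Limitations.}
The results concern population dynamics on compact manifolds. They do not cover the Gaussian kernel, minibatch noise or the optimization of a neural generator, and we report no experiments. The constants in Theorem~\ref{thm:main} can be very large, and steep weights make time discretization stiff. Corollary~\ref{cor:smooth} gives no useful bound on $\tau$ or $n$.

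\paragraph{Future work.}
We do not know whether steepness is necessary when $d\ge2$. In particular, we leave open whether the exact mixture of~\cite{cao} converges globally for every positive target. An extension to $\mathbb R^d$ would need a substitute for the bound $k_*>0$.

\newpage
\appendix
\section*{Appendix}

\section{Conventions and Standard Estimates}

Put $\sigma=1/(2d)$, $\delta=q-p$ and $\theta=k_*e^{-B}$. Unless stated otherwise, the positive constants $C,c$ depend only on $M,h,B$.

If $y(t,x)$ and $\partial_ty$ are continuous, then $\max_xy(t,x)$ is locally Lipschitz in $t$. At almost every $t$, its derivative equals $\partial_ty$ at any maximizer. We use this for quantities followed along trajectories, and all differential inequalities are meant almost everywhere in time.

We use the following standard elliptic estimates.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $K$ is bounded from $L^s$ to $W^{2,s}$ for $1<s<\infty$, and from $C^{0,1/2}$ to $C^{2,1/2}$~\cite[Chapters 6 and 9]{gt}. With $s=2d$, Morrey's inequality gives
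\[
\|K\mu\|_{C^{1,1/2}}\le C\|\mu\|_1^{\sigma}\|\mu\|_\infty^{1-\sigma}.
\]
\item $\|\nabla^2K\mu\|_\infty\le C(1+\|\mu\|_\infty)\log(2+\Lip\mu)$, as in~\cite{bkm}. Indeed, $\nabla^2K\mu(x)=\int\nabla_x^2k(x,y)(\mu(y)-\mu(x))\,dy$ and $|\nabla^2_xk|\le C\operatorname{dist}(x,y)^{-d}$. Split the integral at distance $(2+\Lip\mu)^{-1}$.
\item If $p\in\PB$, $2\le s<\infty$ and $-\dv(p\nabla\chi)=F_0+\dv F_1$, then $\|\nabla\chi\|_s\le C_s(\|F_0\|_s+\|F_1\|_s)$. This is the Calder\'on--Zygmund estimate in divergence form.
\item Fix $\ell_0\in(0,1]$ with $40\ell_0$ below the injectivity radius. Let $\ell\le\ell_0$, let $B_\ell$ denote concentric geodesic balls, and let $\avg$ denote the mean value. If $\Delta w+Y\cdot\nabla w=F$ on $B_{10\ell}$ and $|Y|\le C$, then
\[
\sup_{B_{5\ell}}|\nabla w|\le C\avg_{B_{10\ell}}|\nabla w|+C\ell\Bigl(\avg_{B_{10\ell}}|F|^{2d}\Bigr)^{\sigma}.
\]
To see this, rescale to $\ell=1$ and subtract the mean of $w$. Then apply the $L^1$ Poincar\'e inequality, the local maximum principle~\cite[Theorem 9.20]{gt}, the interior $W^{2,2d}$ estimate~\cite[Theorem 9.11]{gt} and Morrey's inequality.
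\end{enumerate}

For $p\in\PB$ we have $e^{-B}\le\bar p\le e^B$, and (S1) bounds $\|\bar p\|_{C^2}$. So $a$ and $1/a$ are bounded in $C^1$, and $|b|\le C$. For every probability density $q$,
\begin{equation}\label{eq:basic}
\int\bar p\,w=0,\qquad u\ge\theta,\qquad R-u=\frac{K(Rp-q)}{\bar p}\ge\theta(R-1)\ge0 .
\end{equation}
The last bound holds because $Rp-q$ is nonnegative and has mass $R-1$.

\section{Well-Posedness and the Ratio Identity}\label{app:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Here $\bar p,\bar q\ge k_*$ and $\bar p\in C^{2,1/2}$. Expanding $q=(1-h^2\Delta)(\bar pu)$ gives
\begin{equation}\label{eq:elliptic}
q-up=-h^2\bigl(\bar p\,\Delta u+2\nabla\bar p\cdot\nabla u\bigr)=-\frac{h^2}{\bar p}\dv(\bar p^2\nabla u).
\end{equation}
Since $v=-W(u)\nabla u$ and $W'=-NW$, it follows that
\begin{equation}\label{eq:div}
-\dv v=W(u)\Bigl[\frac{up-q}{h^2\bar p}-\nabla\log\bar p^2\cdot\nabla u-N(u)|\nabla u|^2\Bigr].
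\end{equation}

\emph{(i)} In this part constants may depend on $p$, on $f$ and on a finite time horizon. Let $q,q'$ be probability densities bounded by $Q$, with Lipschitz constants at most $L-2$. Then $u$ ranges in a compact subset of $(0,\infty)$ determined by $Q$. From (S1), (S2) and \eqref{eq:div},
\begin{equation}\label{eq:vbounds}
\begin{gathered}
\|v\|_\infty+\|\dv v\|_\infty\le C_Q,\qquad\|\nabla v\|_\infty\le C_Q\log L,\qquad\Lip(\dv v)\le C_QL,\\
\|v[q]-v[q']\|_{H^1}\le C_{Q,L}\|q-q'\|_2 .
\end{gathered}
\end{equation}
For a prescribed field $v$ with these bounds, the linear continuity equation is solved by
\begin{equation}\label{eq:char}
\rho_t(X_t)=q_0(X_0)\exp\Bigl(-\int_0^t\dv v_s(X_s)\,ds\Bigr).
\end{equation}
Solutions $\rho,\rho'$ for two such fields satisfy the usual transport estimates
\begin{align}
\Lip\rho_t&\le\Lip q_0+C\int_0^t\bigl(\|\nabla v_s\|_\infty\Lip\rho_s+\|\rho_s\|_\infty\Lip(\dv v_s)\bigr)\,ds,\label{eq:lip}\\
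\frac d{dt}\|\rho-\rho'\|_2&\le\tfrac12\|\dv v\|_\infty\|\rho-\rho'\|_2+C\|\rho'\|_{W^{1,\infty}}\|v-v'\|_{H^1}.\label{eq:l2}
\end{align}
Consider the curves of probability densities with Lipschitz constant at most $1+\Lip q_0$. They are uniformly bounded and form a closed subset of $C([0,T];L^2)$. By \eqref{eq:vbounds}--\eqref{eq:l2}, for small $T$ the map $q\mapsto\rho$ with $v=v[q]$ is a contraction of this set. This gives local existence, and \eqref{eq:l2} gives uniqueness.

While $\|q_t\|_\infty\le Q$, the quantity $L_t=2+\Lip q_t$ satisfies
\begin{equation}\label{eq:osgood}
L_t\le L_0+C_Q\int_0^tL_s\log L_s\,ds .
\end{equation}
So $L_t$ stays bounded on bounded time intervals, and the solution continues.

\emph{(ii)} Along a trajectory, $\dot q=-q\dv v$ by \eqref{eq:char}, and $\frac d{dt}\log\pi=-W\nabla u\cdot\nabla\log\pi$. Combine these with \eqref{eq:div}.

\emph{(iii)} Take $\pi=\bar p^2$, so that the middle term of \eqref{eq:ratio} vanishes, and let $Y=\max q/\bar p^2$. By (S1), $u\le CY^{1-\sigma}$, with $C$ depending only on $M$, $h$ and an upper bound for $p$. At a maximizer, $q\ge k_*^2Y$. Hence there is $Y_*$, with the same dependence, such that
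\[
\dot Y\le-Y\min_MW(u)\qquad\text{whenever }Y\ge Y_* .
\]
So $Y_t\le\max(Y_0,Y_*)$, and the solution is global by (i). If $f$ is independent of time, $W(u)$ is then bounded below. Therefore $Y_t\le Y_*$ and $u_t\le CY_*^{1-\sigma}$ for large $t$.
\end{proof}

\section{The Precision Bound and the Universal Schedule}\label{app:prec}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
The solution is global and bounded by Proposition~\ref{prop:wp}(iii). Put
\[
\pi=p+\eta,\qquad P=\max q/\pi,\qquad\xi=1-\eta/k_*-\Lambda_\eta/\gamma .
\]
Consider a time at which $\xi P>1$. The function $P\pi-q$ is nonnegative and has mass at least $P-1$. Hence
\[
(P-u)\bar p=K(P\pi-q)-P\eta\ge k_*(P-1)-P\eta>0 .
\]
In particular $u<P$, so $N(u)\ge\gamma/P$. At a maximizer of $q/\pi$ we have $q-up\ge(P-u)\pi$. Completing the square gives
\[
-\nabla\log\frac{\bar p^2}\pi\cdot\nabla u-N|\nabla u|^2
\le\frac1{4N}\Bigl|\nabla\log\frac{\bar p^2}\pi\Bigr|^2
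\le\frac P\gamma\,\frac{\pi}{\bar p^2}\Bigl|\nabla\frac{\bar p}{\sqrt\pi}\Bigr|^2 .
\]
At the maximizer, the bracket in \eqref{eq:ratio} is therefore at most $-\frac{k_*\pi}{h^2\bar p^2}(\xi P-1)$. With $c_\eta=\min k_*\pi/(h^2\bar p^2)>0$, we obtain
\begin{equation}\label{eq:P}
\frac d{dt}\frac1P\ge c_\eta\min_MW(u)\,\Bigl(\xi-\frac1P\Bigr)\qquad\text{whenever }\frac1P<\xi .
\end{equation}
Since $u$ stays in a compact subset of $(0,\infty)$, $W(u)$ is bounded below. Thus $\liminf1/P_t\ge\xi$.

Finally, $\pi\ge q/P$ gives $\TV(q,p)\le\eta+\int(q-\pi)_+\le\eta+(1-1/P)_+$, and $\eta\le\eta/k_*$.
\end{proof}

\begin{remark}\label{rem:range}
When $N\ge0$, this proof needs $uN(u)\ge\gamma$ only for the values taken by $u_t$ at large times.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
By Proposition~\ref{prop:wp}(iii), the solution is global and $u_t\le U$ for some $U\ge1$. Fix $\eta\in(0,k_*)$ and $\gamma>0$. Inequality \eqref{eq:P} holds as soon as $\gamma(t)\ge\gamma$. Moreover $\min_MW\ge U^{-\gamma(t)}=t^{-o(1)}$, which is not integrable at infinity. So again $\liminf1/P_t\ge\xi$.

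Letting $\gamma\to\infty$ gives $\limsup P_t\le(1-\eta/k_*)^{-1}$. Now use $q_t-p\le(P_t-1)p+P_t\eta$ and let $\eta\to0$.
\end{proof}

\section{Coercivity with Vacuum}\label{app:vacuum}

\begin{proof}[Proof of Lemma~\ref{lem:vacuum}]
Put $g=2\eps-w$ and $F=q-up=\delta-wp$. By \eqref{eq:basic}, $w\le\eps$, so $g\ge\eps$. Since $\|\delta\|_1\le2\eps$ and $\|\delta\|_\infty\le C$, (S1) gives $\|w\|_{C^1}\le C\eps^\sigma$.

Let $\kappa\in(0,1)$ be a constant to be fixed in Step 4. Until then, $C$ and $c$ do not depend on $\kappa$. Take $\eps_1\le\kappa$ so small that $\|w\|_\infty\le\kappa$ and $\|\nabla w\|_\infty<\kappa\ell_0$. Then
\[
F\le C\kappa,\qquad|F|\le C .
\]

\emph{Step 1: a stopping radius.}
Let $\nabla w(x)\ne0$, and consider balls centered at $x$. The function $s\mapsto\avg_{B_s}|\nabla w|-\kappa s$ is continuous on $(0,20\ell_0]$. It is positive near $0$ and negative for $s\ge\ell_0$. Let $\ell<\ell_0$ be its largest zero. Then
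\begin{equation}\label{eq:stop}
\avg_{B_\ell}|\nabla w|=\kappa\ell,\qquad\avg_{B_s}|\nabla w|\le\kappa s\quad\text{for }\ell\le s\le20\ell .
\end{equation}
Let $0\le\zeta\le1$ be a cutoff equal to $1$ on $B_{10\ell}$ and supported in $B_{20\ell}$, with $|\nabla\zeta|\le1/\ell$.

\emph{Step 2: the ball contains little vacuum.}
By \eqref{eq:elliptic} and \eqref{eq:stop},
\[
\Bigl|\int\zeta\bar pF\Bigr|=h^2\Bigl|\int\bar p^2\,\nabla\zeta\cdot\nabla w\Bigr|\le C\kappa\ell^d .
\]
Since $|F|=2F_+-F$ and $F_+\le C\kappa$, we get $\int_{B_{10\ell}}|F|\le C\kappa\ell^d$. The same bound holds for $|F|^{2d}$ and for $|\delta|$. Applying (S4) to \eqref{eq:elliptic}, we conclude that
\begin{equation}\label{eq:local}
\int_{B_\ell}|\delta|\le C\kappa\ell^d,\qquad\sup_{B_{5\ell}}|\nabla w|\le C\kappa^\sigma\ell .
\end{equation}

\emph{Step 3: little gradient lies where $g$ is small.}
We have $-F=\bigl((1+2\eps)p-q\bigr)-gp\ge-gp$. So \eqref{eq:elliptic} gives
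\[
-h^2\dv(\bar p^2\nabla g)\ge-\bar p\,p\,g .
\]
Testing with $\zeta^2/g$ yields
\[
h^2\int\bar p^2\zeta^2|\nabla\log g|^2\le2h^2\int\bar p^2\zeta\,\nabla\zeta\cdot\nabla\log g+\int\bar p\,p\,\zeta^2 .
\]
By Young's inequality, $\int_{B_\ell}|\nabla\log g|^2\le C\ell^{d-2}$. Let $E=B_\ell\cap\{g\ge\kappa^2\ell^2\}$. Then
\begin{equation}\label{eq:smallg}
\int_{B_\ell\setminus E}|\nabla w|\le\kappa^2\ell^2\int_{B_\ell}|\nabla\log g|\le C\kappa^2\ell^{d+1}.
\end{equation}

\emph{Step 4: the inequality on one ball.}
Write $q=p+\delta$. By \eqref{eq:stop}, \eqref{eq:local} and \eqref{eq:smallg},
\[
\int_Eq|\nabla w|\ge\bigl(c\kappa-C\kappa^2-C\kappa^{1+\sigma}\bigr)\ell^{d+1}.
\]
Fix $\kappa$, depending only on $M,h,B$, so that the factor in parentheses is positive. Since $q\le C$, the Cauchy--Schwarz inequality gives $\int_Eq|\nabla w|^2\ge c\ell^{d+2}$.

For $y\in E$, \eqref{eq:local} gives $\sup_{B_{5\ell}}g\le g(y)+C\ell^2\le Cg(y)$. Hence
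\[
\int_{B_{5\ell}}g^m|\nabla w|^2\le C\ell^{d+2}\Bigl(\sup_{B_{5\ell}}g\Bigr)^m\le C^{m+1}\int_{B_\ell}q\,g^m|\nabla w|^2 .
\]

\emph{Step 5: covering.}
By the Vitali covering lemma, there is a countable disjoint family of these balls whose fivefold enlargements cover $\{\nabla w\ne0\}$. Sum the last inequality over this family.
\end{proof}

\section{Energy Dissipation}\label{app:diss}

The first lemma is an integration by parts in the spirit of the Brezis--Strauss inequality~\cite{bs}, with the weight $\bar p$.

\begin{lemma}\label{lem:mono}
Let $\Psi(u)=\int_1^u(s-1)W(s)\,ds$, which is nonnegative. Then
\[
\int f'(u)\,\delta=h^2\int\bar p\,W(u)|\nabla u|^2+D_f(\bar q\|\bar p)+\int p\,\Psi(u).
\]
\end{lemma}

\begin{proof}
Since $\delta=\bar pw-h^2\Delta(\bar pw)$, the left side equals
\[
\int\bar p\,wf'(u)+h^2\int\bar p\,W|\nabla u|^2+h^2\int\nabla\Psi(u)\cdot\nabla\bar p .
\]
The last term is $\int\Psi(u)(p-\bar p)$. Finally, $(u-1)f'(u)-\Psi(u)=f(u)$, because both sides vanish at $1$ and have the same derivative.
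\end{proof}

\begin{lemma}\label{lem:Z}
For $p\in\PB$, the field $Z=\nabla\varphi-a^{-1}\nabla w$ satisfies $\|Z\|_s\le C_s\|w\|_s$ for $2\le s<\infty$.
\end{lemma}

\begin{proof}
We have $p\nabla(w/a)=h^2\nabla(\bar pw)-h^2\bar pw\nabla\log p$. So $\chi=\varphi-w/a$ solves
\[
-\dv(p\nabla\chi)=\bar pw-h^2\dv(\bar pw\nabla\log p).
\]
Apply (S3), and use $Z=\nabla\chi+w\nabla(1/a)$.
\end{proof}

\begin{lemma}\label{lem:sob}
Let $p\in\PB$, $j\ge0$ and $s=(j+2)(1+1/d)$. If $w\in C^1(M)$ and $\int\bar pw=0$, then
\[
\|w\|_s^{j+2}\le C_j\int|w|^j|\nabla w|^2 .
\]
\end{lemma}

\begin{proof}
Put $y=|w|^{j/2}w$, so that the left side is $\|y\|_{2+2/d}^2$. By the Sobolev inequality it suffices to show that $\|y\|_2\le C_j\|\nabla y\|_2$.

If this fails, there are $p_n\in\PB$ and $w_n$ with $\int\bar p_nw_n=0$, $\|y_n\|_2=1$ and $\|\nabla y_n\|_2\to0$. Along a subsequence, $y_n$ tends in $L^2$ to one of the constants $\pm1$. Then $w_n$ tends to the same constant in $L^1$. The $\bar p_n$ are uniformly bounded probability densities, so $\int\bar p_nw_n\to\pm1$. This is a contradiction.
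\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diss}]
Here constants may also depend on $m$ and $A$, but not on $\eps$ or otherwise on $f$. The curve $q_t$ is locally Lipschitz in $L^2$, and $\En$ is a continuous quadratic form in $\delta$. Therefore
\[
-\frac d{dt}\En=\int q\,W\nabla u\cdot\nabla\varphi=\int f'(u)\,\delta+\int\delta\,W\nabla u\cdot\bigl(a^{-1}\nabla u+Z\bigr).
\]
Insert Lemma~\ref{lem:mono} and use $h^2\bar p=p/a$. This gives the exact identity
\begin{equation}\label{eq:exact}
-\frac d{dt}\En=\int\frac qa\,W|\nabla w|^2+D_f(\bar q\|\bar p)+\int p\,\Psi(u)+\int\delta\,W\nabla w\cdot Z .
\end{equation}

Put $\omega=(2-w/\eps)^m$ and $I=\int\omega|\nabla w|^2$. Since $w\le\eps$,
\begin{equation}\label{eq:omega}
c\bigl(1+\eps^{-m}|w|^m\bigr)\le\omega\le C\bigl(1+\eps^{-m}|w|^m\bigr).
\end{equation}
Take $\eps_0\le\eps_1$. By \eqref{eq:hyp} and Lemma~\ref{lem:vacuum}, the first term on the right of \eqref{eq:exact} is at least $cI$.

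For the last term, let $j\in\{0,m\}$ and $s=(j+2)(1+1/d)$. Recall that $\|\delta\|_1\le2\eps$ and $\|\delta\|_\infty\le C$. H\"older's inequality and Lemmas~\ref{lem:Z} and~\ref{lem:sob} give
\[
\int\delta^2|w|^j|Z|^2\le\|\delta\|_{2d+2}^2\,\|w\|_s^j\,\|Z\|_s^2\le C\eps^{1/(d+1)}\int|w|^j|\nabla w|^2 .
\]
Multiply by $\eps^{-j}$, add the two cases and use \eqref{eq:omega}. This gives $\int\delta^2\omega|Z|^2\le C\eps^{1/(d+1)}I$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\int\delta\,W\nabla w\cdot Z\Bigr|\le C\eps^{1/(2d+2)}I .
\]
For small $\eps_0$ this is at most half of the lower bound $cI$, so $-\frac d{dt}\En\ge D_f(\bar q\|\bar p)+\frac c2I$.

Finally, Lemma~\ref{lem:Z} and Lemma~\ref{lem:sob} with $j=0$ give $\En\le C\|\nabla w\|_2^2\le CI$.
\end{proof}

\section{Global Exponential Convergence}\label{app:main}

We first record how decay of the energy gives pointwise bounds.

\begin{lemma}\label{lem:point}
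Let $p\in\PB$, let $f$ be admissible, and suppose that $R_t\le R_1$ on a time interval. There is $\vartheta=\vartheta(d)>0$ such that on this interval, with constants depending also on $f$ and $R_1$,
\begin{gather}
\En\le C(R-1),\qquad\|w\|_{C^1}\le C\En^\vartheta,\label{eq:interp}\\
\dot R\le-c(R-1)+C\|w\|_{C^1}.\label{eq:R}
\end{gather}
If $q>0$, then $S=\max p/q$ satisfies $\dot S\le-c(S-1)+C\|w\|_{C^1}S$.
\end{lemma}

\begin{proof}
First, $\En\le C\|\delta\|_2^2\le C\|\delta\|_1\le C(R-1)$. Next, $\bar pw=-K\dv(p\nabla\varphi)$ gives $\|w\|_2\le C\En^{1/2}$, while (S1) gives $\|w\|_{C^{1,1/2}}\le C$. Interpolation between these two bounds completes \eqref{eq:interp}.

By \eqref{eq:basic}, $u\in[\theta,R_1]$. Hence $c\le W\le C$ and $|N|\le C$. Identity \eqref{eq:ratio} with $\pi=p$ becomes
\[
\dot r=rW\bigl[a(1-r)+O(\|w\|_{C^1})\bigr].
\]
Evaluate this at a maximizer of $r$, where $r=R\ge1$, and at a maximizer of $1/r$, where $1/r=S\ge1$.
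\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $W=W_0+\beta$, where $W_0=\exp(-m\operatorname{arsinh}z)$ is decreasing in $u$. Then
\begin{equation}\label{eq:N}
N(u)=\frac{W_0(u)}{W_0(u)+\beta}\cdot\frac m{\sqrt{\eps^2+w^2}}>0 .
\end{equation}
So all solutions are global, by Proposition~\ref{prop:wp}(iii).

\emph{Step 1: choice of parameters.}
By (S1), $\|u\|_{C^1}\le CR^{1-\sigma}$. Hence there is $R_*\ge2$, depending only on $M,h,B$, such that
\begin{equation}\label{eq:large}
|b||\nabla u|\le\tfrac12a(R-u)\quad\text{on }M\qquad\text{whenever }R\ge R_* .
\end{equation}
Choose, in this order,
\[
m\ge\max\Bigl\{1,\ \frac2\theta\sup_{p\in\PB}\max_M\frac{|b|^2}a\Bigr\},\qquad0<\eps\le\eps_0,\qquad0<\beta\le W_0(R_*),
\]
where $\eps_0$ is given by Theorem~\ref{thm:diss} for this $m$ and for $A=5^m$. Note that $\beta\le1$. From now on constants may depend on $m,\eps,\beta$, but not on $p$ or $q_0$.

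\emph{Step 2: the flow enters $\{q\le(1+\eps)p\}$ and stays there.}
Put $G=R-u$. We claim that whenever $R\ge1+\eps$,
\begin{equation}\label{eq:claim}
-b\cdot\nabla u-N|\nabla u|^2\le\tfrac12aG\qquad\text{on }M .
\end{equation}
For $R\ge R_*$ this follows from \eqref{eq:large}. Now let $1+\eps\le R\le R_*$. By \eqref{eq:basic}, the numbers $\eps$, $R-1$ and $G$ all lie in $(0,G/\theta]$. Since $w=(R-1)-G$, it follows that $\sqrt{\eps^2+w^2}\le2G/\theta$. Also $u\le R_*$, so $W_0(u)\ge\beta$. By \eqref{eq:N}, $N\ge m\theta/(4G)$. The left side of \eqref{eq:claim} is therefore at most
\[
\frac{|b|^2}{4N}\le\frac{|b|^2G}{m\theta}\le\tfrac12aG,
\]
which proves the claim.

At a maximizer of $r$ we have $a(u-r)=-aG$. Combine \eqref{eq:key}, \eqref{eq:claim}, \eqref{eq:basic} and $W\ge\beta$. Whenever $R\ge1+\eps$, this gives
\[
\dot R\le-\lambda R(R-1),\qquad\lambda=\tfrac12\beta\theta\inf_{p\in\PB}\min_Ma>0 .
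\]
Equivalently, $y=1-1/R$ satisfies $\dot y\le-\lambda y$ in this range. Since $y_0<1$ for every initial density,
\begin{equation}\label{eq:absorb}
R_t\le\max\Bigl\{1+\eps,\ \frac1{1-e^{-\lambda t}}\Bigr\}\qquad\text{for }t>0 .
\end{equation}
In particular, $q_t\le(1+\eps)p$ for all $t\ge T_0:=\lambda^{-1}\log(1+1/\eps)$.

\emph{Step 3: decay of the energy.}
For $t\ge T_0$ we have $z=w/\eps\le1$. For such $z$,
\[
\tfrac15(2-z)\le\sqrt{1+z^2}-z\le2(2-z),\qquad\beta\le1\le(2-z)^m .
\]
So \eqref{eq:hyp} holds with $A=5^m$. Theorem~\ref{thm:diss} and \eqref{eq:interp} give $\En(q_t)\le Ce^{-ct}$ for $t\ge T_0$. By \eqref{eq:interp} again, $\|w_t\|_{C^1}\le Ce^{-ct}$ after decreasing $c$.

\emph{Step 4: pointwise bounds.}
Gr\"onwall's inequality in \eqref{eq:R} gives $R_t-1\le Ce^{-ct}$ for $t\ge T_0$. On $[1,T_0]$, \eqref{eq:absorb} bounds $R_t$ by a constant. This proves \eqref{eq:main}. Each of the divergences listed in the theorem is at most $R_t-1$.

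If $q_0>0$, then $S_t$ is bounded on $[0,T_0]$ by \eqref{eq:char}. Since $\|w_t\|_{C^1}$ is integrable in time, the last inequality of Lemma~\ref{lem:point} shows that $S_t$ is bounded for all $t$. The same inequality then gives $S_t-1\le C'e^{-ct}$.
\end{proof}

\section{Classical Divergences}\label{app:classical}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Constants may now depend on $f$.

\emph{(i)} Let $\eps_0$ be given by Theorem~\ref{thm:diss} for $m=0$ and $A=\max_{[\theta,2]}\max(W,1/W)$. Let $\eps'<\eps_0$. As long as $R_t\le1+\eps_0$, that theorem and Lemma~\ref{lem:point} give
\[
\En(q_t)\le C\eps'e^{-ct},\qquad R_t-1\le C(\eps')^\vartheta e^{-c't}.
\]
Choose $\eps'$ so that $C(\eps')^\vartheta<\eps_0$. Then $R_t$ never reaches $1+\eps_0$. By Proposition~\ref{prop:wp}(i) the solution is global, and the bounds hold for all $t$.

\emph{(ii)} Let $\theta$, $\eps'$ and $U_*$ be the constants for the class $\mathcal P_1$, and put $\gamma=\min_{[\theta,U_*]}uN(u)>0$. Let $B_0\le1$ and $p\in\mathcal P_{B_0}$. By (S1), $\|\nabla\bar p\|_\infty\le C\|p-1\|_\infty\le CB_0$, so $\Lambda_0\le CB_0^2$.

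Proposition~\ref{prop:wp}(iii) and Remark~\ref{rem:range} now give $\liminf1/R_t\ge1-CB_0^2/\gamma$. If $B_0$ is small, then $R_t\le1+\eps'$ at some time, and (i) applies from that time on.

\emph{(iii)} Here $k(x,y)=k(x-y)$, where
\[
k(x)=\frac{\cosh\bigl((\frac12-x)/h\bigr)}{2h\sinh\bigl(1/(2h)\bigr)}\qquad\text{for }0\le x\le1 .
\]
Thus $h|k'|\le\varrho k$ with $\varrho=\tanh(1/(2h))<1$, and consequently $h|\bar p'|\le\varrho\bar p$. Since $k$ and $k'$ are bounded, $u$ lies in a fixed compact subset of $(0,\infty)$ and $|u'|\le C$, for every probability density $q$. So \eqref{eq:key} gives $\dot R\le R(C-cR)$. Hence solutions are global, and $R_t\le C$ for $t\ge1$.

Let $\psi_0$ be a periodic antiderivative of $q_0-p$, and put $\psi_t=\psi_0+\int_0^tqWu'\,ds$. Then $\psi_t'=q_t-p$. We have $\bar q-\bar p=\bar\psi'$, $h^2\bar\psi''=\bar\psi-\psi$ and $\int k'=0$. Therefore
\begin{equation}\label{eq:circle}
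h^2\bar p(x)^2u'(x)=\int\bigl[k(x-y)\bar p(x)-h^2k'(x-y)\bar p'(x)\bigr]\bigl(\psi(y)-\psi(x)\bigr)\,dy .
\end{equation}
The bracket lies between $(1-\varrho^2)k_*^2$ and $C$. At an extremum of $\psi$ we have $\psi'=0$, that is, $q=p\ge e^{-B}$. Hence
\[
\frac d{dt}\max\psi\le-c\Bigl(\max\psi-\int\psi\Bigr),\qquad\frac d{dt}\min\psi\ge c\Bigl(\int\psi-\min\psi\Bigr).
\]
Subtracting gives $\osc\psi_t\le e^{-ct}\osc\psi_0\le e^{-ct}$. Since $w$ vanishes somewhere, \eqref{eq:circle} gives $\|w_t\|_{C^1}\le Ce^{-ct}$. Now \eqref{eq:R}, applied for $t\ge1$, proves \eqref{eq:main}.
\end{proof}

\section{Smooth Kernels and Particles}\label{app:smooth}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Constants may depend on $p,q_0,f,T$. The field $v^\tau[q]$ is the resolvent field of the pair $(e^{\tau\Delta}p,e^{\tau\Delta}q)$. For $\tau\le1$, the heat semigroup contracts $L^\infty$ and is uniformly bounded on Lipschitz functions. It also satisfies $\|e^{\tau\Delta}\mu-\mu\|_2\le\sqrt\tau\Lip\mu$. Hence \eqref{eq:vbounds} holds for $v^\tau$ uniformly in $\tau$, and by (S1),
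\[
\|v^\tau[q]-v[q]\|_{H^1}\le C_{Q,L}\sqrt\tau .
\]

Let $Q=1+\sup_{t\le T}\|q_t\|_\infty$. For $t\le T$, and until $\|q^\tau_t\|_\infty$ first reaches $Q$, \eqref{eq:osgood} bounds $\Lip q_t^\tau$ uniformly in $\tau$. On the same interval, \eqref{eq:l2} gives $\|q^\tau_t-q_t\|_2\le C\sqrt\tau$. By interpolation, $\|q^\tau_t-q_t\|_\infty\to0$ uniformly on this interval.

So for small $\tau$ the level $Q$ is not reached, and $q^\tau_T\to q_T$ uniformly. Since $p\ge e^{-B}$, the first claim follows from \eqref{eq:main}.

For fixed $\tau$, the kernel is smooth and bounded below. The field is therefore Lipschitz in $x$, and Lipschitz in the pair $(p,q)$ for the $1$-Wasserstein distance $\mathsf W_1$, uniformly over probability measures. Dobrushin's coupling argument~\cite{dob} gives, for the empirical measures $\hat p$ and $\hat q_t$,
\[
\mathsf W_1(\hat q_T,q_T^\tau)\le C_{\tau}\bigl(\mathsf W_1(\hat q_0,q_0)+\mathsf W_1(\hat p,p)\bigr).
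\]
The right side tends to zero almost surely as $n\to\infty$.
\end{proof}

\end{document}
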